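# The Price of Combining Online Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antoniadis, Broersma and Meng showed that $t$ online coloring algorithms can be combined into one that uses at most $t$ times as many colors as the best of them. We prove that no deterministic method of combination does better, even on forests, and we determine all achievable trade-offs between the $t$ guarantees. Behind this lies a basic problem: $t$ predictors each propose a $k$-coloring online, and at least one proposal is proper. We show that the trivial bound of $kt$ colors is asymptotically optimal once $k\gg\log^2t$. For every fixed $k\ge3$, polynomially many colors in $t$ are necessary, although a randomized algorithm needs only $O(\log t)$. For $k=2$ the trivial bound is not optimal: we give a deterministic algorithm that uses $O(t^{9/10})$ colors.

## 1 Introduction

We begin informally and postpone the definitions to Section 1.1.

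In online graph coloring, vertices are revealed one at a time and each must be colored on arrival. Worst-case guarantees are poor. On $n$ vertices, the competitive ratio is $\Omega(n/\log^2n)$ for randomized algorithms [14] and $\Omega(n/\log n)$ for deterministic ones [16]. Strong lower bounds also hold for bounded chromatic number [10]. This has motivated the study of advice [5] and of machine-learned predictions [3, 13].

To make predictions safe to use, Antoniadis, Broersma and Meng [3] run several algorithms side by side. Each has its own palette, and their meta-algorithm follows whichever has used the fewest colors so far. With $t$ algorithms this loses a factor $t$, and they show that the analysis of this particular rule is tight. We ask whether the loss belongs to the rule or to the problem. *How many colors are needed to combine $t$ online colorings, if any deterministic method is allowed?*

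There are reasons to hope for much less than a factor $t$. A combining algorithm need not follow anyone, and it may reuse the colors it spent on a proposal that later failed. A single edge refutes all proposals that agree on its endpoints, which suggests a halving strategy. Moreover, randomization achieves a logarithmic loss by a standard argument. Suppose that one of $t$ proposed $k$-colorings is proper. Order the proposals at random and always follow the first one not yet refuted, with a new palette each time. The $j$th proposal is used only if it outlasts the first $j-1$, so on any fixed input the expected number of colors is at most $k(1+\ln t)$.

Combining online algorithms is a classical subject [4, 12], recently revisited for multiple predictions [2]. The closest result is due to Fiat et al. [12]: arbitrary paging algorithms can be combined with respective factors $r_1,\dots,r_t$ exactly when $\sum_i1/r_i\le1$. In paging, a cost is incurred for every fault. In coloring, a lower bound has to show that colors already paid for become useless.

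Known lower bounds for online coloring do not show this. They can be transferred to our problem by listing all $t=k^n$ colorings of $n$ vertices as proposals, but this never forces more than $n=\log_kt$ colors. We know of no earlier lower bound, valid for all combining algorithms, that is superlogarithmic in $t$ for fixed $k$.

### 1.1 Preliminaries

Algorithms are deterministic unless stated otherwise, and their running time is unrestricted. We write $[n]=\{1,\dots,n\}$ and assume $t\ge2$. The number of colors that an algorithm $A$ uses on an online graph $G$ is denoted by $A(G)$.

**Definition 1 (Multiple predictions).** Fix positive integers $k_1,\dots,k_t$. In an *online graph with $t$ predictors*, each vertex $v$ arrives with predictions $P_i(v)\in[k_i]$ for $i\in[t]$. Predictor $i$ is *valid* as long as $P_i$ properly colors the revealed graph. Otherwise it has *failed*. An input is *admissible* if some predictor is valid at the end.

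**Definition 2 (Combination number).** Let $D(k_1,\dots,k_t)$ be the least $C$ such that some online algorithm uses at most $C$ colors on every admissible input. If all $k_i$ equal $k$, we write $D(k,t)$.

Following the first valid predictor, with a separate palette for each, gives $D(k_1,\dots,k_t)\le\sum_ik_i$.

As in [3], a predictor is *perfect* if it is an optimal coloring of the final graph. We also use the algorithm FirstFitPredictions of [3], which runs FirstFit with a separate palette for each predicted color. Its output is always proper. If the predictions are proper, it uses one color per predicted color.

### 1.2 Our Contribution

Our first result determines the combination number asymptotically whenever $k\gg\log^2t$.

**Theorem 1.** *There is an absolute constant $c$ such that, with $k=\max_ik_i$,*
$$D(k_1,\dots,k_t)\ \ge\ \sum_{i=1}^tk_i-c\,t\sqrt k\,\log t .$$
*In particular, $D(k,t)=\bigl(1-O(\log t/\sqrt k)\bigr)kt$. When all $k_i$ are equal, the lower bound holds even if some predictor is perfect.*

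Our second result answers the question about combining algorithms.

**Theorem 2.** *Let $r_1,\dots,r_t\ge1$.*

1. *If $\sum_i1/r_i\le1$, then for any online coloring algorithms $A_1,\dots,A_t$ there is an online algorithm $A$ with $A(G)\le\min_ir_iA_i(G)$ for all $G$.*
2. *There are fixed algorithms $A_1,\dots,A_t$, which use no predictions, with the following property. If $\sum_i1/r_i>1$, then no online algorithm $A$ satisfies $A(G)\le\min_ir_iA_i(G)+O(1)$ on all online forests.*

Thus the factor $t$ of [3] is optimal among all deterministic algorithms. For two algorithms, a factor $1+\varepsilon$ against one costs exactly a factor $1+1/\varepsilon$ against the other in the worst case.

Our third result shows that three colors already give an exponential gap between deterministic and randomized combination.

**Theorem 3.** *Let $k\ge3$, $\theta=\min\{1,4/\log_2k\}$ and $\gamma_k=1/(1+49\theta)$. Then $D(k,t)\ge t^{\gamma_k}$. More generally, for $1\le m\le t$, at least $m^{\gamma_k}$ colors are needed even if all but at most $m-1$ predictors are perfect.*

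Here $\gamma_k\ge1/50$ and $\gamma_k=1-O(1/\log k)$. For example, take $k=3$ and $t=m^2$. A random predictor then colors the graph optimally with probability at least $1-1/m$, yet every deterministic algorithm needs $m^{1/50}$ colors.

Finally, some restriction on $k$ is necessary for the conclusion $D(k,t)\sim kt$.

**Theorem 4.** *$D(2,t)=O(t^{9/10})$. Moreover, if $k=2$, $t\ge(120N)^5$ and at most $N\ge1$ predictors fail, then $O(\sqrt N)$ colors suffice.*

The graphs used for Theorems 1 and 3 are exponentially large. Appendix A shows that, for $k$ polynomially large in $t$, the factor $t$ already appears on graphs with $O(kt)$ vertices.

## 2 A Structural Lemma about Color Classes

All our lower bounds use inputs of the following kind. Let $\Omega_i=\{i\}\times[k_i]$ and $\Omega=\bigcup_i\Omega_i$. A *transversal* of $I\subseteq[t]$ is a set consisting of one element of $\Omega_i$ for each $i\in I$.

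The adversary maintains a nonempty set $I$, which starts as $[t]$ and only shrinks. Each new vertex is a transversal $x$ of the current $I$, and it is adjacent to all earlier vertices disjoint from it. Its predictions are $P_i(x)=a$ if $(i,a)\in x$, and $P_i(x)=1$ if $i\notin I$. Two properties are immediate:

- Every predictor in the current $I$ is valid.
- Every color class of the algorithm is an intersecting family of nonempty sets of size at most $t$.

To *present the layer $I$* means to reveal all transversals of $I$. If all $k_i$ equal $k$, a layer contains a $k$-clique, so valid predictors are perfect.

A *cover* of a family $\mathcal F$ is a family $\mathcal G$ of nonempty sets such that every member of $\mathcal F$ contains a member of $\mathcal G$. Given $\beta>0$, the *load* of $\mathcal G$ on predictor $i$ is
$$y_i(\mathcal G)=\sum_{g\in\mathcal G:\ g\cap\Omega_i\ne\emptyset}\beta^{1-|g|}.$$
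A color class of a valid predictor is covered by one singleton, of total load $1$. We show that every color class has a cover that is almost as light. Related approximations of intersecting families appear in [1, 7, 17].

Let $\mu_p$ be the law of a random subset that contains each element independently with probability $p$. We use the following form of the Kahn–Kalai conjecture.

**Theorem (Park and Pham [19]).** *There is an absolute constant $\kappa\ge1$ with the following property. Let $\mathcal U$ be an up-closed family of subsets of a finite set, whose minimal members have size at most $\ell$, where $\ell\ge2$. If $\mu_p(\mathcal U)\le1/2$, then $\mathcal U$ has a cover $\mathcal G$ with $\sum_{g\in\mathcal G}\bigl(p/(\kappa\log_2\ell)\bigr)^{|g|}\le1/2$.*

From now on, let $L=4\kappa\log_2t$.

**Lemma 1.** *Let $\beta\ge2L$. Every intersecting family of nonempty subsets of $\Omega$ of size at most $t$ has a cover $\mathcal G$ with $\sum_iy_i(\mathcal G)\le1+L^2/\beta$.*

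*Proof.* Call $\sum_{g\in\mathcal G}L^{-|g|}$ the *weight* of $\mathcal G$. The union of two independent $\mu_{1/4}$-sets has density below $1/2$. Hence every up-closed $\mathcal V$ satisfies $1-\mu_{1/2}(\mathcal V)\le(1-\mu_{1/4}(\mathcal V))^2$. The Park–Pham theorem with $p=1/4$ therefore gives:

$(*)$ If $\mathcal V$ is up-closed, its minimal members have size at most $t$, and $\mu_{1/2}(\mathcal V)\le3/4$, then $\mathcal V$ has a cover of weight at most $1/2$.

Let $\mathcal U$ be the up-closure of the given family. It cannot contain both a set and its complement, so $\mu_{1/2}(\mathcal U)\le1/2$. For $e\in\Omega$, put
$$\mathcal U_e=\{S\subseteq\Omega\setminus\{e\}:S\cup\{e\}\in\mathcal U\},$$
and call $e$ a *center* if $\mu_{1/2}(\mathcal U_e)>3/4$. There is at most one center, since two would give $\mu_{1/2}(\mathcal U)>\frac38+\frac38-\frac14=\frac12$.

Take a cover of $\mathcal U$ from $(*)$. For each singleton $\{e\}$ in it with $e$ not a center, take a cover $\mathcal G_e$ of $\mathcal U_e$ from $(*)$, and replace $\{e\}$ by the sets $g\cup\{e\}$ with $g\in\mathcal G_e$. The result $\mathcal G$ covers $\mathcal U$, has weight at most $1/2$, and contains at most one singleton.

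That singleton contributes $1$ to the total load. Since $L/\beta\le1/2$, a member of size $s\ge2$ contributes at most
$$s\beta^{1-s}=\beta\,s(L/\beta)^sL^{-s}\le(2L^2/\beta)L^{-s}.$$
Summing over $\mathcal G$ proves the lemma. ∎

Next we show that covering a whole layer requires a large load on some predictor. The proof is Rosenfeld's counting argument, in the form developed by Wanless and Wood [20].

**Lemma 2.** *Let $\mathcal G$ be a family of nonempty subsets of $\Omega$ with $y_i(\mathcal G)\le k_i-\beta$ for all $i\in I$. Then some transversal of $I$ contains no member of $\mathcal G$.*

*Proof.* Call a transversal *good* if it contains no member of $\mathcal G$. Let $Z(S)$ count the good transversals of $S\subseteq I$, so that $Z(\emptyset)=1$. It suffices to show that $Z(S)\ge\beta Z(S\setminus\{i\})$ for $i\in S$. We use induction on $|S|$.

The good transversals of $S\setminus\{i\}$ have $k_iZ(S\setminus\{i\})$ extensions to $S$. An extension that is not good contains some $g\in\mathcal G$ which is a transversal of a set $J$ with $i\in J\subseteq S$. For a given $g$, there are at most $Z(S\setminus J)$ such extensions. By induction, $Z(S\setminus J)\le\beta^{1-|g|}Z(S\setminus\{i\})$. Hence
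$$Z(S)\ge(k_i-y_i(\mathcal G))\,Z(S\setminus\{i\})\ge\beta Z(S\setminus\{i\}).\qquad∎$$

## 3 Lower Bounds

We prove Theorem 1 in Section 3.1 and derive Theorem 2 in Section 3.2. Section 3.3 treats fixed $k$.

### 3.1 Many Colors

The adversary would like to discard a predictor that carries a large load. The difficulty is that color classes keep growing, so their covers can change and move the load elsewhere. We therefore put prices on the predictors, chosen to work against all covers at once. This is in the spirit of dual fitting for online covering [6].

*Proof of Theorem 1.* We force $\sum_ik_i-3tL\sqrt k$ colors. We may assume that this number is positive, so $\sqrt k>3L$. Set
$$\beta=L\sqrt k,\qquad\delta=L/\sqrt k,\qquad\lambda_i=k_i-2\beta .$$
Call a cover *light* if its total load is at most $1+\delta$. By Lemma 1, every color class has a light cover.

The adversary starts with $I=[t]$ and the price vector $\pi=0\in\mathbb R^t$. Each round begins by presenting the layer $I$. Let $Y\subseteq\mathbb R^t$ be the finite nonempty set of all vectors $\sum_cy(\mathcal G_c)$. Here $c$ ranges over the colors used so far, and $\mathcal G_c$ is any light cover of the current class of $c$.

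**Claim.** No $y\in\operatorname{conv}Y$ satisfies $y_i\le\lambda_i$ for all $i\in I$.

Suppose that such a $y$ exists. It is the expected load vector of a random choice of light covers. Only the marginal distributions matter, so we may choose the covers of different colors independently.

For $i\in I$, the load on $i$ is then a sum of independent variables in $[0,2]$. Its mean is at most $\lambda_i\le k$, so its variance is at most $2k$. By Bernstein's inequality and $\beta\le k$, it exceeds $\lambda_i+\beta$ with probability at most
$$\exp\bigl(-\beta^2/(6k)\bigr)=\exp(-L^2/6)<1/t .$$
So some choice of covers puts load at most $k_i-\beta$ on every $i\in I$. By Lemma 2, some transversal of $I$ contains no member of any of these covers. But this transversal has been presented and colored. This contradiction proves the claim.

By the claim and the minimax theorem, there is a nonzero vector $\sigma\ge0$, supported on $I$, with
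$$\langle\sigma,y\rangle\ge\langle\sigma,\lambda\rangle\qquad\text{for all }y\in Y.\tag{1}$$
The adversary maintains $\pi_i<1$ for $i\in I$. It scales $\sigma$ so that $\max_{i\in I}(\pi_i+\sigma_i)=1$, adds $\sigma$ to $\pi$, and removes from $I$ all predictors whose price is now $1$. If none would remain, the input ends. The predictors of the last layer are valid, so the input is admissible.

There are at most $t$ rounds. Their vectors $\sigma^{(1)},\sigma^{(2)},\dots$ sum to $(1,\dots,1)$.

Suppose the algorithm has used $C$ colors. Choose a light cover of each *final* color class, and let $y^*$ be the sum of their load vectors. These covers also cover the classes at every earlier time. Thus $y^*$ dominates, coordinatewise, a member of the set $Y$ of each round. Summing (1) over the rounds gives
$$(1+\delta)C\ \ge\ \sum_iy_i^*=\sum_j\langle\sigma^{(j)},y^*\rangle\ \ge\ \sum_j\langle\sigma^{(j)},\lambda\rangle=\sum_ik_i-2t\beta .$$
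Therefore $C\ge\sum_ik_i-2t\beta-\delta tk=\sum_ik_i-3tL\sqrt k$. ∎

Note that this input has at most $tk^t$ vertices.

### 3.2 Combining Algorithms on Forests

We first show that forests are as hard as general graphs.

**Lemma 3.** *Suppose an algorithm $B$ uses at most $C$ colors on all admissible forests. Then for every $n$, some algorithm uses at most $C$ colors on all admissible inputs with at most $n$ vertices.*

*Proof.* When the $j$th vertex $v_j$ arrives, show $B$ a batch of $M_j=C(C+1)^{n-j}$ copies of it, all with the predictions of $v_j$. Give $v_j$ the most frequent color in its batch, and call the copies of that color its *representatives*. The edges shown to $B$ are as follows. For each earlier neighbor $v_l$ of $v_j$, each copy of $v_j$ is joined to one previously unused representative of $v_l$.

Representatives never run out, because $M_l/C=(C+1)^{n-l}>\sum_{j>l}M_j$. Every copy has at most one later neighbor, so $B$ sees a forest. Valid predictors remain valid on this forest, so $B$ uses at most $C$ colors. Finally, every copy of $v_j$ is adjacent to a representative of each earlier neighbor of $v_j$, so the resulting coloring is proper. ∎

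*Proof of Theorem 2.* Part 1 is the rule of [3] with weights. Give the algorithms disjoint palettes. At each step, follow an algorithm that minimizes $r_lA_l(G')$, where $G'$ is the revealed graph. The last time $A_l$ is followed, it has used at most $\min_ir_iA_i(G)/r_l$ colors. Summing over $l$ proves the bound.

For part 2, we write the predictions into the graph. Fix a bijection $\varphi$ from the $t$-tuples of positive integers to the positive integers. Call a vertex a *marker* if it has no earlier neighbor. Algorithm $A_i$ computes its own predictions and runs FirstFitPredictions on them:

- A marker gets prediction $0$.
- A vertex with $s\ge1$ earlier marker neighbors gets the $i$th entry of $\varphi^{-1}(s)$.
- Any other vertex gets prediction $1$.

Suppose $A$ has the stated guarantee. Let $N$ be large and put $k_i=\lfloor N/r_i\rfloor$. Given an admissible forest, insert $\varphi(P_1(v),\dots,P_t(v))$ new isolated vertices just before each vertex $v$, and join them to $v$. The result is a forest whose markers are exactly the inserted vertices.

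If predictor $i$ is valid, then $A_i$ uses at most $k_i+1$ colors on this forest. So $A$ uses at most $N+O(1)$ colors. This gives an algorithm with $N+O(1)$ colors for all admissible forests. By Lemma 3 and the proof of Theorem 1,
$$N+O(1)\ \ge\ N\sum_i1/r_i-O(\sqrt N).$$
Letting $N\to\infty$ gives $\sum_i1/r_i\le1$. ∎

### 3.3 A Fixed Number of Colors

Fix $k\ge3$ and let $\theta$ be as in Theorem 3. We identify the layer $I$ with $[k]^I$ and write $\mu$ for the uniform measure on it.

Large independent sets in powers of $K_k$ are approximately contained in sets that depend on few coordinates [9]. We need a related quantitative statement that follows one color through many layers. It rests on a variant of the Kahn–Kalai–Linial theorem [15].

Let $p\in[1/4,3/4]$. Independently for each $i\in I$, choose a uniform ordered pair $(a_i,b_i)$ of distinct elements of $[k]$ and an independent $\mu_p$-set $X_i\subseteq[k]$. For $R\subseteq[k]^I$, define
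$$W_i=(X_i\cup\{a_i\})\setminus\{b_i\},\qquad W=\prod_{i\in I}W_i,\qquad h_R(p)=\Pr[W\cap R\ne\emptyset].$$
The *opposite box* $\prod_i([k]\setminus W_i)$ has the same law as $W$, with $1-p$ in place of $p$. Enlarging $R$, or projecting it onto fewer coordinates, cannot decrease $h_R(p)$. For $A\subseteq[k]$ of size $j\ge1$ we have
$$\Pr[W_i\cap A=\emptyset]\le(1-j/k)(1-p)^{j-1}.\tag{2}$$

**Lemma 4.** *$h_R(p)\ge\mu(R)^\theta$.*

*Proof.* We first show that $\Pr[W_i\cap A\ne\emptyset]\ge(j/k)^\theta$. If $\theta=1$, this follows from (2). Otherwise $k>16$, and there are two cases.

If $j\le\sqrt k$, then $(j/k)^\theta\le1/4$. Any fixed element lies in $W_i$ with probability $1/k+(1-2/k)p\ge1/4$, as required.

If $j>\sqrt k$, then $(3/4)^{j-1}\le3/(j+2)\le\theta$. So the right side of (2) is at most $\theta(1-j/k)\le1-(j/k)^\theta$.

Now let $g\ge0$ be a function on $[k]$. With norms taken under the uniform measure, Minkowski's inequality gives
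$$\mathbb E\max_{e\in W_i}g(e)=\int_0^\infty\Pr[W_i\cap\{g>s\}\ne\emptyset]\,ds\ \ge\int_0^\infty\|\mathbf 1_{g>s}\|_{1/\theta}\,ds\ \ge\|g\|_{1/\theta}.$$
The lemma follows by induction on $|I|$, taking $g(e)=\mu(R_e)^\theta$, where $R_e$ is the section of $R$ at $x_i=e$. ∎

**Lemma 5.** *Suppose that $h=h_R(p)\in(0,1)$ and $h_R'(p)\le\Lambda h(1-h)$. Then for some $i\in I$, the projection $R^i$ of $R$ onto $I\setminus\{i\}$ satisfies $h_{R^i}(p)\ge h+e^{-12\Lambda}$.*

*Proof.* We follow the entropy method of Falik and Samorodnitsky [11]. Let $f=\mathbf 1[W\cap R\ne\emptyset]$, $\nu=\operatorname{Var}f=h(1-h)$ and $h'=h_R'(p)$. The function $f$ depends on independent variables of two kinds: the membership bits of the sets $X_i$, and the pairs $(a_i,b_i)$. For such a variable $z$, write $V_z(g)=\mathbb E\operatorname{Var}_zg$.

Since $f$ is increasing in the bits, Russo's formula says that $h'$ is the expected number of pivotal bits. We claim that
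$$\sum_{\text{bits }z}V_z(f)\le\frac{h'}4,\qquad\sum_{\text{pairs }z}V_z(f)\le\frac{4h'}k.\tag{3}$$
The first bound follows from $p(1-p)\le1/4$.

For the second, condition on all coordinates other than $i$. Then $f=\mathbf 1[W_i\cap A\ne\emptyset]$ for some $A\subseteq[k]$ of size $j$. We may assume $0<j<k$, since otherwise $f$ is constant. Put $u=\min\{j,k-j\}(1-p)^{j-1}$.

The bit of $e\in A$ is pivotal if $a_i\notin A$, $b_i\ne e$, and $X_i$ misses $A\setminus\{e\}$. So the expected number of pivotal bits in coordinate $i$ is at least
$$j\Bigl(1-\frac jk\Bigr)\frac{k-2}{k-1}(1-p)^{j-1}\ge\frac u4 .$$
On the other hand, $f$ differs from $\mathbf 1[X_i\cap A\ne\emptyset]$ with probability at most
$$\frac jk(1-p)^j+\frac jk\,p(1-p)^{j-1}=\frac jk(1-p)^{j-1}.$$
By (2), it differs from the constant $1$ with probability at most $\frac{k-j}k(1-p)^{j-1}$. Neither comparison function depends on $(a_i,b_i)$, so the pair contributes at most $u/k$. This proves (3).

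A distribution whose smallest atom is $\alpha$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le(2+\ln(1/\alpha))\operatorname{Var}g$; see [8]. The constant is at most $4$ for a bit and at most $2k$ for a pair. By tensorization of entropy,
$$\operatorname{Ent}(g^2)\le\mathcal E(g):=4\sum_{\text{bits }z}V_z(g)+2k\sum_{\text{pairs }z}V_z(g).$$
By (3), $\mathcal E(f)\le9h'\le9\Lambda\nu$.

Reveal the coordinates of $I$ one at a time, and let $d_i$ be the martingale differences of $f$. They consist of disjoint sets of terms of the orthogonal (Hoeffding) decomposition of $f$. Hence $\sum_i\mathcal E(d_i)=\mathcal E(f)$ and $\sum_i\mathbb Ed_i^2=\nu$. Jensen's inequality gives
$$\operatorname{Ent}(d_i^2)\ge\mathbb Ed_i^2\cdot\ln\frac{\mathbb Ed_i^2}{(\mathbb E|d_i|)^2}.$$
Summing over $i$ and applying the log-sum inequality, we obtain
$$\sum_i(\mathbb E|d_i|)^2\ge\nu e^{-9\Lambda}.\tag{4}$$

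Let $v_i$ be the expected variance of $f$ given all coordinates other than $i$. Since $f$ is Boolean, $\mathbb E|d_i|\le2v_i$. The Efron–Stein inequality and (3) give $\sum_iv_i\le2h'\le2\Lambda\nu$. Thus (4) yields
$$\max_iv_i\ge\frac{e^{-9\Lambda}}{8\Lambda}\ge e^{-12\Lambda}.$$
Finally, with $A$ as above, $h_{R^i}(p)-h=\Pr[A\ne\emptyset,\ f=0]\ge v_i$. ∎

*Proof of Theorem 3.* Suppose the algorithm uses at most $C$ colors whenever at least $t-m+1$ predictors are perfect. Put $B=\theta\ln C>0$. The adversary presents $m$ layers and removes one predictor between consecutive layers, so its input is of this kind.

After presenting a layer $I$, the adversary selects the color $c$ that is most frequent on it. Let $F\subseteq[k]^I$ be the vertices of color $c$ in this layer. Let $R\supseteq F$ be the set of restrictions to $I$ of all vertices of color $c$ so far. Then $\mu(R)\ge\mu(F)\ge1/C$.

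Every member of $R$ agrees with every member of $F$ in some coordinate. So it is impossible that $W$ meets $R$ and the opposite box meets $F$. Applying Lemma 4 to both sets gives
$$e^{-B}\le h_R(p)\le1-e^{-B}\qquad(1/4\le p\le3/4).$$
Consequently $\psi(p)=\ln\frac{h_R(p)}{1-h_R(p)}$ satisfies $|\psi(p)|<B$. Define
$$\Phi=\max_{1/4\le p\le3/4}\bigl(\psi(p)-4Bp\bigr).$$
The expression being maximized is always negative. It exceeds $-2B$ at $p=1/4$ and is below $-2B$ at $p=3/4$. So $\Phi\in(-2B,0)$, and the maximum is attained at some $p^*<3/4$. In particular, $\psi'(p^*)\le4B$.

Lemma 5 therefore applies at $p^*$ with $\Lambda=4B$. If another layer is to follow, the adversary removes the predictor $i$ given by that lemma.

If the same color is selected later, its value of $h_R(p^*)$ will have grown by at least $e^{-48B}$. The function $\ln(x/(1-x))$ has derivative at least $4$, so its value of $\Phi$ will have grown by at least $4e^{-48B}$. Each color is therefore selected at most $1+\frac B2e^{48B}\le e^{49B}$ times. Hence $m\le Ce^{49B}=C^{1+49\theta}$. ∎

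By Lemma 3, the bound $t^{\gamma_k}$ also holds for admissible forests.

## 4 An Algorithm for Bipartite Graphs

For $k=2$, we write the predictions as signs. Record them as a vector $X\in\{+,-,0\}^t$, with $0$ for the failed predictors.

It is instructive that a rule $g(X)\in[C]$ depending only on this vector needs $C\ge t+1$. Indeed, it must satisfy $g(X)\ne g(-Y)$ whenever $X\ne0$ is obtained from $Y$ by zeroing some entries (possibly none). Label $X$ by $g(X)$ if $g(X)<g(-X)$, and by $-g(-X)$ otherwise. This is an antipodal labeling by $\pm[C-1]$ with no complementary edge, so Tucker's lemma (see [18]) gives $C-1\ge t$.

Our algorithm avoids this obstruction by using the *order* in which predictors fail. By default, it colors with a fixed odd function of the predictions. The function is chosen so that the failure of a predictor matters only where one of that predictor's own backup tests gives a clear answer.

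Fix $N\ge1$, and let $s=120N$ and $T=s^5$. A *test* is a linear form $w(z)=\sum_{j=1}^{s^2}\varepsilon_jz_{i_j}$ on $\{\pm1\}^T$, where $\varepsilon_j\in\{\pm1\}$ and $i_j\in[T]$. For $K\subseteq[T]$, let $n_w(K)=|\{j:i_j\in K\}|$. Tests in different positions of the lists below are treated as distinct.

**Lemma 6.** *One can give each $i\in[T]$ a list of $360s$ tests, which it* owns, *and choose $f:\{\pm1\}^T\to\{\pm1\}$ with $f(-z)=-f(z)$, so that the following hold.*

*(a) If $|K|\le N$, then the sum of $n_w(K)$ over the tests owned by members of $K$ is at most $10N$.*

*(b) If $z,z'$ differ only in coordinate $i$ and $f(z)\ne f(z')$, then some test owned by $i$ has absolute value at least $21N$ at $z$ or at $z'$.*

*Proof.* Choose all signs and indices independently and uniformly.

For (a), it suffices to consider $|K|=N$. The tests owned by $K$ contain $3s^4$ indices in total, and each lies in $K$ with probability $N/T$. The probability that at least $10N$ of them do so is at most
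$$\binom{3s^4}{10N}\Bigl(\frac NT\Bigr)^{10N}\le s^{-10N}.$$
There are at most $s^{5N}$ sets $K$, so (a) fails with probability at most $s^{-5N}$.

For (b), define a graph $H$ on $\{\pm1\}^T$. Two points differing only in coordinate $i$ are joined if all tests owned by $i$ have absolute value below $21N$ at both. Negation is an automorphism of $H$. If no point is connected to its negative, then the components come in opposite pairs. We can then take $f$ odd and constant on components, which gives (b).

Suppose that $H$ contains a path from $x$ to $-x$. Let $S$ consist of the first $s^3N$ distinct coordinates flipped along it. When $i\in S$ is first flipped, the current point agrees with $x$ outside $S$. So every test $w$ owned by a member of $S$ satisfies
$$|w(x)|<21N+2n_w(S).\tag{5}$$

Now fix $x$ and $S$. Since $\mathbb E\,n_w(S)=N$, we have $\Pr[n_w(S)\ge4N]\le1/4$. Also, $w(x)$ is a sum of $s^2$ independent signs. It has fixed parity and takes each value with probability at most $1/s$, so $\Pr[|w(x)|<29N]\le29N/s<1/4$. Hence each test satisfies (5) with probability at most $1/2$.

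The members of $S$ own $3T$ independent tests, and there are at most $4^T$ pairs $(x,S)$. So a path of this kind exists with probability at most $2^{-T}$. The two failure probabilities sum to less than $1$. ∎

Consider $T$ predictors, and let $x(v)\in\{\pm1\}^T$ be their predictions for $v$. Let $K(v)$ be the set of those that have failed once $v$ is revealed, and assume $|K(v)|\le N$. Put
$$Q(v)=\{z\in\{\pm1\}^T:z_i=x(v)_i\text{ for all }i\notin K(v)\}.$$

At the arrival of $v$, a test $w$ is *active* if its owner lies in $K(v)$, and its *level* is $n_w(K(v))$. The *stamp* of an active test is the first time at which it was active with its present level. An active test *fires* at $v$ if $|w(z)|\ge21N$ for some $z\in Q(v)$. By (a), its values on $Q(v)$ differ by at most $20N$, so a firing test has constant sign on $Q(v)$.

> **OldestTest.** If no test fires at $v$, assign the color $(\star,f(x(v)))$.
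>
> Otherwise, choose a firing test $w$ of maximum level $\ell$. Break ties by earliest stamp, and then by a fixed order. Assign the color $(\ell,\operatorname{sign}w(x(v)))$ if $\ell\le\sqrt N$, and the color $(w,\operatorname{sign}w(x(v)))$ if $\ell>\sqrt N$.

**Lemma 7.** *As long as at most $N$ of the $T$ predictors have failed, OldestTest produces a proper coloring with at most $22\sqrt N+4$ colors.*

*Proof.* Active tests stay active and levels never decrease. By (a), at most $10\sqrt N$ tests are ever active with level above $\sqrt N$. So the first entry of a color takes at most $1+(\sqrt N+1)+10\sqrt N$ values, which gives the count.

Let $uv$ be an edge, with $u$ earlier than $v$. Then $K(u)\subseteq K(v)$, and $x(u)_i=-x(v)_i$ for $i\notin K(v)$. Hence $-Q(u)\subseteq Q(v)$. In particular, every test that fires at $u$ also fires at $v$, with the opposite sign.

Suppose the colors of $u$ and $v$ have the same first entry. If it is $\star$, then $f$ is constant on $Q(v)$ by (b), so $f(x(v))=f(-x(u))=-f(x(u))$. If it is a test, the signs are opposite, as just observed.

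It remains to consider a common level $\ell$. Say that $u$ chose $w$ and $v$ chose $w'$. Since $w$ fires at $v$ and $w'$ has maximum level there, the level of $w$ is still $\ell$ at $v$. Its stamp is therefore unchanged.

Suppose $w'\ne w$. Then $w'$ won the tie at $v$, so its stamp is no later than that of $w$. Thus $w'$ was already active at $u$, with the same level and stamp. It involves no coordinate of $K(v)\setminus K(u)$, so it takes the same values on $-Q(u)$ as on $Q(v)$. Hence it fired at $u$ and would have been preferred to $w$ there, a contradiction. So $w'=w$, and again the signs are opposite. ∎

*Proof of Theorem 4.* The second statement is Lemma 7, applied to any $T$ of the predictors.

For the first, we work in phases, each with a new palette. Suppose a phase starts with $t'\ge120^5$ valid predictors. Put $N=\lfloor t'^{1/5}/120\rfloor$ and run OldestTest on $(120N)^5$ of them. When an arriving vertex brings the number of failures among them above $N$, start a new phase with that vertex. Once fewer than $120^5$ predictors are valid, finish with the trivial algorithm, using $O(1)$ more colors.

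Every completed phase eliminates more than $N$ predictors. So $O(\tau^{4/5})$ phases start with $t'\in(\tau/2,\tau]$, and each uses $O(\tau^{1/10})$ colors. Summing over $\tau=t,t/2,t/4,\dots$ gives $O(t^{9/10})$. ∎

## 5 Discussion

We have shown that the loss of a factor $t$ is inherent in deterministic combination of online coloring algorithms, and that $D(k,t)\sim kt$ for $k\gg\log^2t$. For fixed $k$ our bounds do not match. We do not know whether $D(3,t)$ is linear in $t$, or whether $D(2,t)$ grows like a power of $t$.

The function $f$ of Lemma 6 is defined through the components of an exponentially large graph. It is open whether a deterministic polynomial-time algorithm can combine $t$ proposed $2$-colorings with $o(t)$ colors.

## A Lower Bound on Small Graphs

The following adversary prevents any color from being used three times. The adversary of [16] achieves the same effect, by different means, for coloring without predictions.

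**Lemma 8.** *Let $0<\varepsilon<1$ and $k\ge50t^5/\varepsilon^3$, and let all $k_i$ equal $k$. Every algorithm can be forced to use at least $(1-\varepsilon)kt$ colors on an admissible input with at most $2kt$ vertices.*

*Proof.* We use inputs as in Section 2. Let $\Delta=\lceil4t/\varepsilon\rceil$, so that $t^3\Delta^2\le\varepsilon k/2$. Call an element of $\Omega$ *closed* if it lies in $\Delta$ presented vertices, or in two vertices of the same color. Call it *open* otherwise. Call two elements *near* if they lie in one presented vertex, or in two intersecting ones.

The adversary removes $i$ from $I$ once $\Omega_i$ has fewer than $t^3\Delta^2$ open elements. While $I\ne\emptyset$, it presents a transversal of $I$ whose elements are open and pairwise not near. Such a transversal can be chosen greedily, because each element is near at most $t^2\Delta^2$ others.

Any two presented vertices share at most one element. So two vertices of the same color share exactly one, and that element is closed. A later vertex meeting both would have to contain either this closed element or two near elements. Hence no color is used three times, and $C$ colors account for at most $2C$ vertices.

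The number of closed elements is therefore at most $C+2Ct/\Delta\le(1+\varepsilon/2)C$. If $I$ becomes empty, this number is at least $(1-\varepsilon/2)kt$, which forces $C\ge(1-\varepsilon)kt$. The adversary stops as soon as $C\ge(1-\varepsilon)kt$. At that moment there are at most $2kt$ vertices, and the predictors in the set $I$ used for the last vertex are valid. ∎
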